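\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib,times,tikz}
\usepackage{hyperref}

\newcommand{\newpar}{{\vspace{0.3cm} \noindent}}
\newcommand{\indep}{\mbox{$\,\perp\!\!\!\perp\,$}}
\newcommand{\halm}{\hspace*{\fill} $\Box$\par}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}
\newtheorem{cor}{Corollary}
\newtheorem{expl}{Example}
\newenvironment{ex}{\begin{expl}\rm}{\halm\end{expl}}
\newenvironment{proof}{\noindent {\bf Proof. }}{\halm\vspace{\baselineskip}}

\begin{document}

\title{\bf Mechanistic Interaction Between Unobserved Factors: Sharp
  Tests from Disease Recurrence in Relatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  \noindent We show that mechanistic interaction can be detected, and
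  its order bounded, when none of the causal factors is observed. The
  data are the prevalence of a disease and its recurrence in
  relatives. We assume that the factors have monotonic effects, that
  they are independent given a hidden family context, and that types
  of relative differ only in their sharing of factors, which is
  independent or positively linked. The number and distributions of
  the factors are arbitrary. If $\lambda_M$ and $\lambda_D$ are the
  recurrence ratios of monozygotic and dizygotic twins, then
  $\lambda_M-2\lambda_D+1>1/4$ implies stochastic mechanistic
  interaction in the sense of Berzuini and Dawid, and $1/4$ cannot be
  lowered. For every $k$ we determine, up to their boundary, exactly
  which data can arise from a noisy OR of disjoint pathways of at most
  $k$ factors. For overlapping mechanisms we prove a sharp bound on
  the mean order of the statistical variance components in terms of
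  the order of the mechanisms. This fixes the least order compatible
  with the data to within one whenever
  $\log_2\{(\lambda_M-1)/(\lambda_D-1)\}\le 2\lambda_M-1$.
\end{abstract}

\section{Introduction}
\label{intro}

Suppose that a disease responds to a large number of causal factors,
none of which has been measured or even identified. We would like to
know whether some of them work together in a common mechanism and, if
so, how many of them a single mechanism must involve. Geneticists face
this question whenever they ask if a heritable disease is a collection
of separate single-cause disorders, or requires several inherited
defects to coincide.

\newpar \citet{BD} give the question a probabilistic meaning. Two
factors interact mechanistically if, in some context, raising one
strengthens the multiplicative effect of the other on the probability
of escaping the disease. They show that superadditivity of observed
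risks implies interaction in this sense, and they leave open the
extension to higher orders. Their test, like the sufficient cause tests
of \citet{VRobins} and \citet{VRich}, compares risks across levels of
the factors, which must therefore be observed.

\newpar Relatives offer a substitute for observation. We do not know
which factors they carry, but we know how likely they are to share
each one. Let $K$ be the prevalence, and let $K\lambda_M$ and
$K\lambda_D$ be the risks to the monozygotic and the dizygotic twin of
a case. We shall study two properties, the first of which implies the
second:
\begin{align}
  \intertext{\em Excess concordance:}
  \label{excess}
  \lambda_M-2\lambda_D &> 0.\\
  \intertext{\em Familial superadditivity:}
  \label{super}
  \lambda_M-2\lambda_D+1 &> 1/4.
\end{align}
It is classical that a positive value of the contrast in \eqref{super}
signals {\em statistical\/} interaction on the risk scale
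\citep{James,Risch}. But causes that act separately also make the
contrast positive, and the biological meaning of statistical
interaction has long been disputed \citep{Cordell}. To draw a
mechanistic conclusion we must know how large the contrast can be over
{\em all\/} models without mechanistic interaction.

\newpar We answer this under Conditions~\ref{c1}--\ref{c6} below. In
brief, effects are monotonic, factors are independent given a family
context, and types of relative differ only in their sharing of factors,
which is independent or positively linked. Theorem~\ref{main} shows
that \eqref{super} implies mechanistic interaction and that its
constant is the best possible. Theorem~\ref{complete} gives, for each
$k$, a complete test of the hypothesis that the disease arises from
disjoint pathways of at most $k$ factors. Theorem~\ref{order} allows
the mechanisms to overlap. It implies that the least order compatible
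with the data lies between $\ell/\theta$ and $\lceil\ell\rceil$, where
\[
  \ell=\log_2\frac{\lambda_M-1}{\lambda_D-1},\qquad
  \theta=\lambda_M\log\frac{\lambda_M}{\lambda_M-1}.
\]
Since $\theta$ is close to $1$ for a strongly familial disease, these
bounds often leave a single integer. Section~\ref{related} compares
the results with earlier work.

\section{Assumptions and notation}
\label{notation}

Let $Y=1$ indicate disease, and let $X=(X_1,\dots,X_n)$ be the causal
factors, their number $n$ being finite but unknown. In a twin study the
maternal and paternal alleles at a locus count as two factors.

\newpar Following \citet{BD}, we define interaction relative to a {\em
  context\/} $W$, and do not require $(X,W)$ to determine $Y$. We write
$W=(H,U)$, where the {\em family context\/} $H$ is common to a pair of
relatives and the {\em individual context\/} $U$ is not. Neither need
be observed, and neither is affected by $X$. With $\sigma_X=x$ denoting
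the regime in which $X$ is set to $x$ by a hypothetical intervention,
put
\[
  \pi_w(x):=P(Y=0\mid W=w,\sigma_X=x),\qquad f_w(x):=1-\pi_w(x).
\]
All functions are taken to be measurable.

\subsection{Structural conditions}

\begin{condition}
  \label{c1}
  Each factor is a scalar, either continuous or ordinal. Its range is
  compact, with least element coded as $0$.
\end{condition}

\begin{condition}
  \label{c2}
  In every context $w$, the risk $f_w(x)$ is non-decreasing in each
  $x_i$.
\end{condition}

\noindent For $J\subseteq\{1,\dots,n\}$, let $x[J]$ be the vector
obtained from $x$ by setting to $0$ the coordinates outside $J$. We
shall use {\em Harris's inequality\/}: two bounded non-decreasing
functions of finitely many independent real random variables have
non-negative covariance \citep{Harris,EPW}.

\section{No mechanistic interaction}
\label{nulls}

\subsection{Point null hypotheses}

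The {\em point null hypothesis of order $k$\/} states that, for every
$w$,
\begin{equation}
  \label{pointnull}
  \pi_w(x)=\prod_{G\in{\cal G}_w}\mu_{G,w}(x_G).
\end{equation}
Here ${\cal G}_w$ is a collection of sets of at most $k$ factors, and
each $\mu_{G,w}$ is a non-increasing function, with values in $[0,1]$,
of the factors in $G$. The empty set is allowed, and represents
background causes. Thus the disease is avoided when each of several
mechanisms fails, and no mechanism involves more than $k$ factors.

\newpar For $k=1$ this is the noisy OR hypothesis of \citet{BD},
written for $n$ factors. When the $\mu_{G,w}$ take only the values $0$
and $1$, it is a monotonic sufficient cause model in which each
sufficient cause contains at most $k$ of the factors.

\newpar In general the sets $G$ may overlap and may vary with $w$. If
${\cal G}_w$ is a partition of the factors that depends on $w=(h,u)$
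only through $h$, we call its members {\em pathways\/}, and call
\eqref{pointnull} the {\em pathway hypothesis of size $k$\/}. A
background term can be absorbed into any pathway, so the two hypotheses
coincide for $k=1$.

\subsection{Interval null hypothesis}

Take two factors, fix the others and the context, and write $\pi(a,b)$
for the resulting function of two arguments. The {\em interval null
  hypothesis\/} requires, for every such choice, that
\begin{equation}
  \label{intnull}
  \pi(a,b)\,\pi(a',b')\ \ge\ \pi(a',b)\,\pi(a,b')
  \qquad(a\ge a',\ b\ge b').
\end{equation}
It permits antagonism, and contains the point null hypothesis of order
$1$. From \eqref{intnull} and Condition~\ref{c2},
\begin{multline*}
  \pi(a',b')\{\pi(a,b)+\pi(a',b')-\pi(a',b)-\pi(a,b')\}\\
  \ge\{\pi(a',b')-\pi(a',b)\}\{\pi(a',b')-\pi(a,b')\}\ge0.
\end{multline*}
If $\pi(a',b')=0$, all four probabilities vanish. In either case the
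first expression in braces is non-negative. Hence $f_w$ has {\em
  diminishing increments\/}: the gain in risk from raising one factor is
a non-increasing function of the others.

\subsection{Mechanistic interaction}

\begin{definition}
  There is {\em mechanistic interaction\/} among the factors, relative
  to $W$, if the interval null hypothesis fails.
\end{definition}

\noindent In the notation of \citet{BD}, this says that
$X_i*X_j\mid X_{-ij}\,[W]$ for some $i\ne j$, where $X_{-ij}$ denotes
the remaining factors.

\section{Identification from pairs of relatives}
\label{obsid}

Let $(X,U,Y)$ and $(X',U',Y')$ describe the two members of a pair with
family context $H$. Let $I$ be the random set of factors that they
share by descent, so that $X_i'=X_i$ for $i\in I$. A non-stochastic
indicator $\sigma$ gives the type of the pair. In an {\em identical\/}
pair, $\sigma=1$, the set $I$ contains every factor. In a {\em
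  related\/} pair, $\sigma=\rho$, sharing is partial, to a known degree
$\rho\in(0,1)$. Our causal conditions are as follows.

\begin{condition}
  \label{c3}
  Given $(H,U,U',X,X',I,\sigma)$, the outcomes $Y$ and $Y'$ are
  independent, with risks $f_{HU}(X)$ and $f_{HU'}(X')$.
\end{condition}

\begin{condition}
  \label{c4}
  $(H,X)\indep\sigma$ and $(U,U')\indep(X,X',I,\sigma)\mid H$. Given
  $H$, the variables $U$ and $U'$ are independent and identically
  distributed.
\end{condition}

\begin{condition}
  \label{c5}
  $X_1,\dots,X_n$ are independent given $H$, and
  $I\indep(H,X)\mid\sigma$. Given $(H,X,I,\sigma)$, the $X'_i$ with
  $i\notin I$ are independent, each having the distribution of $X_i$
  given $H$.
\end{condition}

\begin{condition}
  \label{c6}
  $P(S\subseteq I\mid\sigma=\rho)\ge\rho^{|S|}$ for every set $S$ of
  factors.
\end{condition}

\noindent Conditions~\ref{c3}--\ref{c5} are the analogues, for pairs,
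of the three causal conditions of \citet{BD}. In genetic terms,
Condition~\ref{c4} includes the assumption of equal environments, and
Condition~\ref{c5} expresses random mating and linkage equilibrium
within strata of $H$. Condition~\ref{c6} holds with equality when each
factor is shared independently with probability $\rho$. For dizygotic
twins it holds with $\rho=1/2$ even if loci are linked, provided there
is no crossover interference. Sharing along a parental chromosome is
then a symmetric Markov chain that keeps its state with probability at
least $1/2$.

\newpar The {\em data\/} are the three numbers
\[
  K:=P(Y=1),\qquad
  \lambda_\sigma:=P(Y=Y'=1\mid\sigma)/K^2\quad(\sigma=1,\rho),
\]
where we assume $K>0$. For twins, $\lambda_M=\lambda_1$ and
$\lambda_D=\lambda_{1/2}$. We call the data {\em compatible\/} with a
hypothesis if they are produced by some model that satisfies it and
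Conditions~\ref{c1}--\ref{c6}. The choice of model includes that of $n$
and of the distribution of $I$.

\subsection{Causal diagram and variance components}

Figure~\ref{fig1} displays the relationships among the variables. The
type of the pair acts as a regime indicator whose only arrow points
into $I$. It changes the dependence between the two sets of factors,
and nothing else.

\begin{figure}[bt]
  \centering
  \begin{tikzpicture}[>=stealth,v/.style={circle,draw,minimum size=8mm,inner sep=0pt}]
    \node[v] (H) at (0,3.2) {$H$};
    \node[v] (U) at (-4,1.8) {$U$};
    \node[v] (Up) at (4,1.8) {$U'$};
    \node[v] (X) at (-0.9,1.4) {$X$};
    \node[v] (Xp) at (0.9,1.4) {$X'$};
    \node[v] (Y) at (-3,0) {$Y$};
    \node[v] (Yp) at (3,0) {$Y'$};
    \node[v] (I) at (0.9,0) {$I$};
    \node (S) at (-0.9,0) {$\sigma$};
    \foreach \s/\t in {H/U,H/Up,H/X,H/Xp,H/Y,H/Yp,U/Y,Up/Yp,X/Y,Xp/Yp,X/Xp,I/Xp,S/I}
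      \draw[->] (\s) -- (\t);
  \end{tikzpicture}
  \caption{\small Influence diagram for a pair of relatives. Only
    $\sigma$, $Y$ and $Y'$ are recorded.}
  \label{fig1}
\end{figure}

\newpar A bounded function $f$ of independent variables has an
orthogonal decomposition $f=\sum_Sf^{(S)}$ such that $\E(f\mid
X_J)=\sum_{S\subseteq J}f^{(S)}$ for every $J$ \citep{ES}. Write $L_if$
for $f$ minus its average over $X_i$. Then $L_i$ is the orthogonal
projection onto the components with $i\in S$.

\newpar Apply this, conditionally on $H=h$, to $f_h(x):=\E\{f_{hU}(x)\mid
H=h\}$, and define
\[
  V_S:=\E\big[\{f_H^{(S)}(X)\}^2\big],\qquad
  \Phi(t):=\sum_S t^{|S|}V_S .
\]
The $V_S$ with $|S|=1$ are the additive variance components, and those
with $|S|\ge2$ are the components of dominance and epistasis.
Conditions~\ref{c3}--\ref{c5} give
\[
  P(Y=Y'=1\mid I,\sigma)=\E\{f_H(X)f_H(X')\mid I,\sigma\}
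  =\sum_{S\subseteq I}V_S.
\]
By Condition~\ref{c6} and Jensen's inequality, therefore,
\begin{equation}
  \label{james}
  K^2\lambda_1=\Phi(1),\qquad K^2\lambda_\rho\ge\Phi(\rho),\qquad
  \Phi(0)=V_\emptyset\ge K^2.
\end{equation}

\subsection{Main theorem}

\begin{theorem}
  \label{main}
  Assume Conditions~\ref{c1}--\ref{c6}. If there is no mechanistic
  interaction, then
  \begin{equation}
    \label{varbound}
    \sum_S|S|(|S|-1)\,V_S\ \le\ V_\emptyset,
  \end{equation}
  and
  \begin{equation}
    \label{test}
    \rho(\lambda_1-1)-(\lambda_\rho-1)\ \le\ \rho(1-\rho)/2.
  \end{equation}
  In particular, familial superadditivity \eqref{super} implies
  mechanistic interaction.
\end{theorem}

\begin{proof}
  Fix $w=(h,u)$, write $f=f_w$, and let $X$ have its distribution given
  $H=h$. Define a seminorm $N$ by
  \[
    N(f)^2:=\sum_S|S|(|S|-1)\,\E\{(f^{(S)})^2\}
    =\sum_{i\ne j}\E\{(L_iL_jf)^2\},
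  \]
  the last sum being over ordered pairs. We first show that $N(f)\le\E
  f$, by switching the factors on gradually.

  \newpar Let $J$ contain each index independently with probability
  $t$, independently of $X$, and put $M(t):=\E f(X[J])$. Let $d_i(x)$
  be the expected gain in $f$ when coordinate $i$ is raised from $0$ to
  a random draw of $X_i$, the other coordinates being those of $x$.
  This function is non-negative, does not depend on $x_i$, and is
  non-increasing because $f$ has diminishing increments. Hence the set
  function $m(J):=\sum_i\E\{d_i(X[J])\mid J\}$ is non-increasing.
  Differentiating with respect to each inclusion probability gives
  $M'(t)=\E\,m(J)$ and $M'(1-t)=\E\,m(J^c)$.

  Since $m(J)$ decreases and $m(J^c)$ increases with $J$, Harris's
  inequality makes their covariance non-positive. Moreover $X[J]$ and
  $X[J^c]$ are independent given $J$. Dropping the terms with $i=j$, we
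  obtain
  \begin{equation}
    \label{split}
    M'(t)M'(1-t)\ \ge\ \E\{m(J)m(J^c)\}\ \ge\
    \sum_{i\ne j}\E\{d_i(X[J])\,d_j(X[J^c])\}.
  \end{equation}

  \newpar Now fix $i\ne j$, condition on $X_{-ij}=z$, and write
  $f(a,b)$ for the risk at $x_i=a$, $x_j=b$, $x_{-ij}=z$. Put
  $\xi(a):=f(a,0)-f(0,0)$ and $\zeta(b):=f(0,b)-f(0,0)$, and define
  $\omega$ by
  \[
    f(a,b)=f(0,0)+\xi(a)+\zeta(b)-\omega(a,b).
  \]
  Diminishing increments and monotonicity give
  $0\le\omega(a,b)\le\min\{\xi(a),\zeta(b)\}$. Let
  $\bar\xi,\bar\zeta,\bar\omega$ be the means of these functions of
  $(X_i,X_j)$, and put $\omega_1(a):=\E\,\omega(a,X_j)$ and
  $\omega_2(b):=\E\,\omega(X_i,b)$. Raising the other coordinates to
  $z$ can only lower $d_i$ and $d_j$, so
  \begin{align*}
    d_i(X[J])&\ \ge\ \bar\xi-1\{j\in J\}\,\omega_2(X_j)\ \ge\ 0,\\
    d_j(X[J^c])&\ \ge\ \bar\zeta-1\{i\notin J\}\,\omega_1(X_i)\ \ge\ 0.
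  \end{align*}
  The two middle expressions are independent given $z$. Therefore
  \begin{align}
    \E\{d_i(X[J])\,d_j(X[J^c])\mid z\}
    &\ge(\bar\xi-t\bar\omega)\{\bar\zeta-(1-t)\bar\omega\}\nonumber\\
    &\ge\min\{\bar\xi(\bar\zeta-\bar\omega),\
      \bar\zeta(\bar\xi-\bar\omega)\},
    \label{lower}
  \end{align}
  where the second step holds because the product is concave in $t$.

  On the other hand, $L_iL_jf=-L_iL_j\omega$. Using in turn that $L_j$
  is a projection, that $\omega^2\le\zeta\omega$, and that
  $\omega_2\le\bar\xi$, we find
  \begin{align*}
    \E\{(L_iL_jf)^2\mid z\}&\le\E\{(L_i\omega)^2\mid z\}\\
    &\le\E[\omega_2(X_j)\{\zeta(X_j)-\omega_2(X_j)\}\mid z]
    \ \le\ \bar\xi(\bar\zeta-\bar\omega).
  \end{align*}
  By symmetry the same quantity is at most
  $\bar\zeta(\bar\xi-\bar\omega)$. Together with \eqref{split} and
  \eqref{lower}, this gives $N(f)^2\le M'(t)M'(1-t)$. Hence
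  $N(f)\le\{M'(t)+M'(1-t)\}/2$, and integration over $t\in[0,1]$ yields
  \begin{equation}
    \label{key}
    N(f)\ \le\ M(1)-M(0)\ =\ \E f-f(0)\ \le\ \E f.
  \end{equation}

  \newpar The distribution of $X$ given $H$ does not depend on $U$, and
  $N$ is convex. So averaging \eqref{key} over $U$ gives $N(f_h)\le\E
  f_h$. Squaring and averaging over $H$ proves \eqref{varbound}.

  \newpar Finally, for integers $q\ge2$ we have
  $\rho-\rho^q\le\rho(1-\rho)(q-1)\le\rho(1-\rho)q(q-1)/2$. Thus
  \[
    \rho\Phi(1)+(1-\rho)\Phi(0)-\Phi(\rho)
    =\sum_{|S|\ge2}(\rho-\rho^{|S|})V_S\le\frac{\rho(1-\rho)}2\,\Phi(0).
  \]
  By \eqref{james}, $\lambda_\rho\ge\rho\lambda_1+(1-\rho)(1-\rho/2)$,
  which is \eqref{test}.
\end{proof}

\begin{cor}
  \label{cor:var}
  Assume Conditions~\ref{c1}--\ref{c6}, with $H$ constant. If there is
  no mechanistic interaction, the total non-additive variance
  $\sum_{|S|\ge2}V_S$ is at most $K^2/2$.
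\end{cor}

\begin{proof}
  Here $V_\emptyset=K^2$, and $|S|(|S|-1)\ge2$ in each non-zero term of
  \eqref{varbound}.
\end{proof}

\noindent {\bf Comment}. Inequality \eqref{key} is proved separately in
each context, and neither $N(f)$ nor $\E f$ changes when the scale of a
factor is reversed. Theorem~\ref{main} therefore remains true when a
factor is harmful in some contexts and protective in others, provided
\eqref{intnull} is read, in each context, in the direction of
increasing risk.

\newpar The stronger property \eqref{excess} needs no independence
among the factors, and so tolerates linkage disequilibrium and
assortative mating. The argument is an adaptation of one used by
\citet{CKKL}.

\begin{theorem}
  \label{robust}
  Assume Conditions~\ref{c1}--\ref{c4}, and that $P(i\in I\mid
  H,X,\sigma=\rho)\ge\rho$ for each $i$. If there is no mechanistic
  interaction, then $\lambda_\rho\ge\rho\lambda_1$. In particular,
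  excess concordance \eqref{excess} implies mechanistic interaction.
\end{theorem}

\begin{proof}
  Averaging over $U$ preserves monotonicity and diminishing increments.
  Put $\delta_i:=f_H(X[\{1,\dots,i\}])-f_H(X[\{1,\dots,i-1\}])\ge0$.
  Switching on the factors of $I$ in increasing order gives
  \[
    f_H(X')\ \ge\ f_H(X[I])\ \ge\ f_H(0)+\sum_{i\in I}\delta_i .
  \]
  Hence $\E\{f_H(X')\mid H,X,\sigma=\rho\}\ge\rho f_H(X)$. Multiply by
  $f_H(X)$ and take expectations.
\end{proof}

\subsection{Complete tests}

For $0<r<1$ and $c>0$, define
\[
  g_r(c):=c^2\{(1+1/c)^r-1\},\qquad g_r(0):=0.
\]
Taylor's theorem gives
\begin{equation}
  \label{taylor}
  0<rc-g_r(c)\le r(1-r)/2,\qquad
  \lim_{c\to\infty}\{rc-g_r(c)\}=r(1-r)/2.
\end{equation}
A change of variable shows that $\int_0^\infty yt^{r-1}(y+t)^{-1}dt$ is
a positive constant times $y^r$. Taking the difference between
$y=1+1/c$ and $y=1$, we see that $g_r(c)$ is a positive constant times
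\[
  \int_0^\infty\frac{c^2}{1+c(1+t)}\,\frac{t^r}{1+t}\,dt .
\]
The integrand is convex in $c$, so $g_r$ is convex.

\begin{theorem}
  \label{complete}
  Let $k\ge1$, and consider data with $1<\lambda_1\le1/K$ and
  $\lambda_\rho\le\lambda_1$. If they are compatible with the pathway
  hypothesis of size $k$, then
  \begin{equation}
    \label{exact}
    \lambda_\rho-1\ \ge\ g_{\rho^k}(\lambda_1-1).
  \end{equation}
  Conversely, they are compatible with it if \eqref{exact} is strict,
  and are a limit of compatible data if equality holds.
\end{theorem}

\begin{proof}
  Put $r=\rho^k$ and $c=\lambda_1-1$, and let $b\mapsto\alpha b-\gamma$
  be the tangent to $g_r$ at $c$. Convexity, $g_r(0)=0$ and
  \eqref{taylor} give $\alpha\le r$ and $0\le\gamma\le r(1-r)/2$. In
  particular $\alpha+\gamma\le1$.

  \newpar Condition on $H=h$, and let $G_1,\dots,G_m$ be the pathways.
  Construct $X^t$ from $X$ by keeping each whole pathway independently
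  with probability $t$, and redrawing it otherwise. If $S$ meets $q(S)$
  pathways then $|S|\le kq(S)$, so
  \begin{equation}
    \label{blocks}
    \sum_S\rho^{|S|}\E\{(f_h^{(S)})^2\}\ \ge\
    \sum_S r^{q(S)}\E\{(f_h^{(S)})^2\}\ =\ \E\{f_h(X)f_h(X^r)\}.
  \end{equation}
  Draw $U$ given $H=h$, together with independent uniform variables
  $\eta_j$ on $[0,1]$. Let $D_j$ be the decreasing set on which
  $\mu_{G_j,hU}\ge\eta_j$, and let $A$ be the complement of
  $\prod_jD_j$. By \eqref{pointnull}, $f_h(x)$ is the probability that
  the random set $A$ contains $x$.

  \newpar Fix two realisations $A$ and $A'$, with $s:=P(X\notin A)$ and
  $s':=P(X\notin A')$. The covariance of $1_A(X)$ and $1_{A'}(X^t)$ is
  $C(t)=T(t)-ss'$, where
  \[
    T(t)=\prod_j\{tP(D_j\cap D'_j)+(1-t)P(D_j)P(D'_j)\}.
  \]
  The inequality of arithmetic and geometric means gives $T(r)\ge
  T(1)^r(ss')^{1-r}$. Also $ss'\le T(1)\le\min(s,s')$, the first
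  inequality being Harris's. We claim that
  \begin{equation}
    \label{pair}
    C(r)\ \ge\ \alpha C(1)-\gamma(1-s)(1-s').
  \end{equation}
  If $T(1)=ss'$ then $C(1)=0\le C(r)$, and the claim holds. Otherwise
  $ss'>0$, and we define $b>0$ by $1+1/b=T(1)/(ss')$ and put
  $\nu:=ss'/b^2$. Then $C(1)=\nu b$ and $C(r)\ge\nu g_r(b)\ge\alpha
  C(1)-\gamma\nu$. Since $1/b$ is at most $(1-s)/s$ and at most
  $(1-s')/s'$, we have $\nu\le(1-s)(1-s')$. This proves \eqref{pair}.

  Average \eqref{pair} over independent $A$ and $A'$, and then over
  $H$. With \eqref{blocks} this gives
  \[
    \Phi(\rho)\ \ge\ \alpha\Phi(1)+(1-\alpha-\gamma)\Phi(0).
  \]
  As $\alpha+\gamma\le1$, \eqref{james} yields $\lambda_\rho-1\ge\alpha
  c-\gamma=g_r(c)$.

  \newpar For the converse we mix two models, in both of which factors
  are shared independently with probability $\rho$. Put
  $s=1-1/\lambda_1$. The first model has $m$ pathways of $k$ binary
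  factors, each factor being present with probability $p$, where
  $(1-p^k)^m=s$. The individual context is binary, with
  $P(U=1)=K\lambda_1$. Disease occurs exactly when $U=1$ and all the
  factors of some pathway are present. This model has the required $K$
  and $\lambda_1$, and its value of $\lambda_\rho-1$ is
  \[
    \frac{[1-2p^k+p^k\{\rho+(1-\rho)p\}^k]^m-s^2}{(1-s)^2}
    \ \longrightarrow\ \frac{s^{2-r}-s^2}{(1-s)^2}=g_r(c)
  \]
  as $m\to\infty$. In the second model the factors have no effect. The
  risk is $K\lambda_1$ in a fraction $1/\lambda_1$ of families and $0$
  in the rest. This gives the same $K$ and $\lambda_1$, and
  $\lambda_\rho=\lambda_1$. Let a coin toss, included in $H$, choose
  between the models. By varying its bias and taking $m$ large, we
  obtain every value of $\lambda_\rho-1$ in $(g_r(c),c\,]$.
\end{proof}

\begin{cor}
  \label{cor:sharp}
  The right-hand sides of \eqref{varbound} and \eqref{test} cannot be
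  multiplied by a constant less than $1$. For twins and $k=1$,
  criterion \eqref{exact} reads
  \begin{equation}
    \label{tau}
    \lambda_M-2\lambda_D+1\ \le\ \tau(\lambda_M)
    :=\left\{1+\sqrt{\lambda_M/(\lambda_M-1)}\right\}^{-2},
  \end{equation}
  and $0<1/4-\tau(\lambda_M)\le1/\{8(\lambda_M-1)\}$.
\end{cor}

\begin{proof}
  The models just constructed with $k=1$ have no mechanistic
  interaction. By \eqref{taylor} they approach equality in \eqref{test}
  as $\lambda_1\to\infty$ with $K\le1/\lambda_1$. A smaller constant in
  \eqref{varbound} would give a smaller one in \eqref{test}, so both
  are sharp. With $c=\lambda_M-1$ and $y=(1+1/c)^{1/2}>1$, we have
  $c-2g_{1/2}(c)=(1+y)^{-2}$ and
  $1/4-(1+y)^{-2}=(y+3)/\{4c(1+y)^3\}\le1/(8c)$.
\end{proof}

\begin{cor}
  \label{cor:size}
  Let $1<\lambda_\rho<\lambda_1\le1/K$, and define $\kappa>0$ by
  \[
    \rho^\kappa=
    \frac{\log\{1+(\lambda_\rho-1)/(\lambda_1-1)^2\}}
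         {\log\{1+1/(\lambda_1-1)\}} .
  \]
  If $\kappa$ is not an integer, the least pathway size compatible with
  the data is exactly $\lceil\kappa\rceil$.
\end{cor}

\begin{proof}
  Inequality \eqref{exact} is equivalent to $k\ge\kappa$, and is strict
  when $k>\kappa$.
\end{proof}

\section{Higher-order interaction with overlapping mechanisms}
\label{higher}

A single factor may take part in many mechanisms, and the mechanisms
may differ between individuals. The factorisation behind
Theorem~\ref{complete} is then lost. We replace it by a correlation
inequality for increasing events.

\newpar For $x,y>0$ define
\[
  \varphi(x,y):=\int_0^1\frac{dt}{t/x+(1-t)/y},
\]
which equals $xy\log(x/y)/(x-y)$ when $x\ne y$, and put $\varphi=0$
when $xy=0$. As an average of weighted harmonic means, $\varphi$ is
continuous, concave and non-decreasing on $[0,\infty)^2$, and is at most
$(x+y)/2$. Direct substitution gives
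\begin{equation}
  \label{phi}
  \varphi(e^\Lambda-1,\,1-e^{-\Lambda})=\Lambda\qquad(\Lambda\ge0).
\end{equation}

\begin{lemma}
  \label{corr}
  Let $Z$ be a random subset of a finite set, containing each element
  $i$ independently with probability $p_i\in(0,1)$. Let $A$ and $B$ be
  increasing families of subsets, and suppose that every member of $A$
  contains a member of $A$ with at most $k$ elements. Then
  \[
    \sum_i\E(L_i1_A\cdot L_i1_B)\ \le\
    k\,\varphi\{P(A\cap B),\ \cov(1_A,1_B)\}.
  \]
\end{lemma}

\begin{proof}
  Let $O$ be the complement of $A\cup B$. The $i$th term on the left is
  $p_i(1-p_i)$ times the probability that $i$ is pivotal for both
  families. Hence the left-hand side equals
  \begin{equation}
    \label{pivot}
    \sum_{z\in O}P(Z=z)\sum_{i:\,z\cup\{i\}\in A\cap B}p_i .
  \end{equation}
  Fix an ordering of the elements, and let $z_{<i}$ be the part of $z$
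  that precedes $i$. For $z\in O$ define
  \begin{gather*}
    R(z):=\{i:\ z_{<i}\cup\{i\}\in A,\ z\cup\{i\}\in B\},\\
    \Lambda(z):=-\sum_{i\in R(z)}\log(1-p_i),
  \end{gather*}
  and put $\Lambda=0$ outside $O$. Note that $R(z)$ is disjoint from
  $z$. We shall prove
  \begin{align}
    \label{first}
    \E\{e^{\Lambda(Z)}-1\}&\le P(A\cap B),\\
    \label{second}
    \E\{1-e^{-\Lambda(Z)}\}&\le\cov(1_A,1_B).
  \end{align}

  \newpar Expanding $\prod_{i\in R(z)}\{1+p_i/(1-p_i)\}$ shows that the
  left-hand side of \eqref{first} is the sum of $P(Z=z\cup J)$ over
  $z\in O$ and non-empty $J\subseteq R(z)$. Each set $z\cup J$ lies in
  $A\cap B$. It also determines $(z,J)$. To see this, scan its elements
  in order, accepting each one unless doing so would put the accepted
  set into $A$. By induction, the set accepted before $i$ is $z_{<i}$.
  An element of $z$ is then accepted, because $z\notin A$, and an
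  element of $J$ is rejected, by the definition of $R(z)$. So the sets
  $z\cup J$ are distinct, which proves \eqref{first}.

  \newpar For \eqref{second}, let $Z^*$ be an independent copy of $Z$,
  and write $Z_i$ for the indicator of $i\in Z$. Define $\tilde
  Z_i:=Z_i^*$ if $Z_{<i}\cup\{i\}\in A$, and $\tilde Z_i:=Z_i$
  otherwise. Reveal the pairs $(Z_i,\tilde Z_i)$ in order. Given the
  past, each member of the next pair is Bernoulli$(p_i)$, and the two
  are either equal or independent. In particular $\tilde Z$ has the
  same distribution as $Z$, and
  \[
    M_i:=P(Z\notin A\mid Z_{\le i}),\qquad
    \tilde M_i:=P(\tilde Z\notin B\mid\tilde Z_{\le i})
  \]
  are martingales with respect to the joint past. Given that past,
  $M_i$ is a non-increasing function of $Z_i$, and $\tilde M_i$ of
  $\tilde Z_i$. Their conditional covariance is therefore non-negative,
  so $M_i\tilde M_i$ is a submartingale and
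  \[
    P(Z\notin A,\ \tilde Z\notin B)\ \ge\ \{1-P(A)\}\{1-P(B)\}.
  \]
  If $Z=z\notin A$, none of the redrawn elements belongs to $z$, so
  $\tilde Z\supseteq z$. Then $\tilde Z\notin B$ requires that $z\in
  O$, and that $Z_i^*=0$ for all $i\in R(z)$, an event of probability
  $e^{-\Lambda(z)}$. Thus $\E(1_Oe^{-\Lambda})\ge\{1-P(A)\}\{1-P(B)\}$.
  Subtracting both sides from $P(O)$ gives \eqref{second}.

  \newpar By \eqref{phi}, Jensen's inequality, \eqref{first} and
  \eqref{second}, every ordering satisfies
  \[
    \E\,\Lambda(Z)\ \le\ \varphi\{P(A\cap B),\ \cov(1_A,1_B)\}.
  \]
  Now choose the ordering uniformly at random. If $z\in O$ and
  $z\cup\{i\}\in A\cap B$, then $z\cup\{i\}$ contains a member of $A$
  with at most $k$ elements, one of which must be $i$. With probability
  at least $1/k$, $i$ comes last among them, and then $i\in R(z)$.
  Since $-\log(1-p_i)\ge p_i$, the average of $\E\,\Lambda(Z)$ over
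  orderings is at least $1/k$ times \eqref{pivot}. This proves the
  lemma.
\end{proof}

\noindent For $\lambda>1$ put
$\theta(\lambda):=\lambda\log\{\lambda/(\lambda-1)\}$. Since
$(\lambda-1)\theta(\lambda)=\varphi(\lambda,\lambda-1)$, we have
\begin{equation}
  \label{theta}
  1<\theta(\lambda)\le1+\frac1{2(\lambda-1)}.
\end{equation}

\begin{theorem}
  \label{order}
  Assume Conditions~\ref{c1}--\ref{c6} and $\lambda_1>1$. Under the
  point null hypothesis of order $k$,
  \begin{equation}
    \label{meanorder}
    \frac{\sum_S|S|\,V_S}{K^2(\lambda_1-1)}\ \le\ k\,\theta(\lambda_1).
  \end{equation}
  This bound is the best possible for every $k$, $K$ and
  $\lambda_1\in(1,1/K]$. It implies that
  \begin{equation}
    \label{ordertest}
    \lambda_\rho-1\ \ge\ (\lambda_1-1)\,\rho^{\,k\theta(\lambda_1)}.
  \end{equation}
\end{theorem}

\begin{proof}
  Condition on $H=h$ and write $f=f_h$. We first show that
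  \begin{equation}
    \label{fixedh}
    \sum_S|S|\,\E\{(f^{(S)})^2\}\ \le\ k\,\varphi\{\E(f^2),\ \var f\}.
  \end{equation}
  Draw $U$ and independent uniform variables $\eta_G$, and let $A$ be
  the set of $x$ such that $\mu_{G,hU}(x_G)<\eta_G$ for some $G\in{\cal
    G}_{hU}$. By \eqref{pointnull}, $f(x)=P(x\in A)$. So $f$ is a
  mixture of indicators of sets, each of which is a union of increasing
  sets that depend on at most $k$ factors.

  \newpar Suppose first that each $X_i$ has finitely many levels
  $0,1,\dots$, all of positive probability. Take independent binary
  variables $Z_{il}$, $l\ge1$, with $P(Z_{il}=1)=P(X_i=l\mid X_i\le
  l)$. We may represent $X_i$ as the largest $l$ with $Z_{il}=1$, or as
  $0$ if there is none. In these variables $A$ satisfies the assumption
  of Lemma~\ref{corr}, since one $Z_{il}$ suffices to guarantee
  $X_i\ge l$.

  Each $f^{(S)}$ is the sum of those components of $f$, in the finer
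  decomposition by the $Z_{il}$, that involve exactly the factors in
  $S$. Such a component involves at least $|S|$ of the $Z_{il}$. Hence
  the left-hand side of \eqref{fixedh} is at most
  $\sum_{i,l}\E\{(L_{il}f)^2\}$. Apply Lemma~\ref{corr} to two
  independent copies of $A$, and average over them. The left-hand side
  of the lemma averages to this last sum, and the arguments of
  $\varphi$ average to $\E(f^2)$ and $\var f$. Concavity of $\varphi$
  gives \eqref{fixedh}.

  \newpar For general factors, cut each range into finitely many
  intervals, ignoring those of probability zero. The conditional
  expectation of $f$ given the intervals can be obtained by drawing
  independently one representative of each interval, from the
  conditional distribution on it, and averaging $f$ at the
  representatives. The representatives are ordered like the intervals,
  so the result is a mixture of the same kind and satisfies
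  \eqref{fixedh}. Along nested partitions whose mesh tends to zero,
  these conditional expectations converge to $f$ in mean square. As $n$
  is fixed, \eqref{fixedh} passes to the limit.

  \newpar Averaging \eqref{fixedh} over $H$, and using \eqref{james}
  with the concavity and monotonicity of $\varphi$, we obtain
  \[
    \sum_S|S|V_S\le k\,\varphi\{\Phi(1),\Phi(1)-\Phi(0)\}
    \le kK^2\varphi(\lambda_1,\lambda_1-1).
  \]
  This is \eqref{meanorder}. In the first model in the proof of
  Theorem~\ref{complete},
  \[
    \sum_S|S|V_S=(K\lambda_1)^2\,mk\,p^k(1-p)(1-p^k)^{m-1}
    \ \longrightarrow\ (K\lambda_1)^2\,ks\log(1/s).
  \]
  Since $s=1-1/\lambda_1$, the limit is
  $kK^2(\lambda_1-1)\theta(\lambda_1)$, so the bound is sharp.

  \newpar Finally, give weight $V_\emptyset-K^2$ to the empty set and
  weight $V_S$ to every other $S$. The weights are non-negative and sum
  to $K^2(\lambda_1-1)$. By \eqref{james}, the weighted sum of
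  $\rho^{|S|}$ is at most $K^2(\lambda_\rho-1)$. Jensen's inequality
  and \eqref{meanorder} now give \eqref{ordertest}.
\end{proof}

\noindent {\bf Comment}. The left-hand side of \eqref{meanorder} is the
mean order of the components of the familial variance, a purely
statistical quantity. Mechanisms of order $k$ can generate components
of arbitrarily high order. The theorem says that the mean order
nevertheless exceeds $k$ by at most the observable factor
$\theta(\lambda_1)$.

\begin{cor}
  \label{cor:order}
  Let $1<\lambda_\rho<\lambda_1\le1/K$, and define $\ell$ by
  $\rho^\ell=(\lambda_\rho-1)/(\lambda_1-1)$. The least $k^*$ for which
  the data are compatible with the point null hypothesis of order $k^*$
  satisfies
  \[
    \ell/\theta(\lambda_1)\ \le\ k^*\ \le\ \lceil\ell\rceil .
  \]
  If $\ell\le2\lambda_1-1$, then $k^*$ is $\lceil\ell\rceil$ or
  $\lceil\ell\rceil-1$.
\end{cor}

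\begin{proof}
  The lower bound is \eqref{ordertest}. If $k\ge\ell$, then
  \eqref{exact} is strict by \eqref{taylor}, and Theorem~\ref{complete}
  supplies a model of order $k$. By \eqref{theta},
  $\ell/\theta(\lambda_1)\ge\ell-\ell/(2\lambda_1-1)$, which gives the
  last statement.
\end{proof}

\section{Examples}
\label{examples}

In these illustrations we assume Conditions~\ref{c1}--\ref{c6} and
treat the figures as exact population values.

\begin{ex}
  Take a hypothetical disease with prevalence $10\%$ and a risk of
  $30\%$ to the monozygotic twin of a case, so that $\lambda_M=3$.
  Suppose that the risk to a dizygotic twin is $17\%$. There is no
  excess concordance, but $\lambda_M-2\lambda_D+1=0.6$, and
  Theorem~\ref{main} establishes mechanistic interaction.

  \newpar If the dizygotic risk is $19.2\%$ instead, the contrast is
  $0.16$. Statistical interaction is still certain. But
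  $\tau(3)\approx0.202$, so by Theorem~\ref{complete} the data are
  reproduced exactly by causes that act separately. No sample size
  would justify a mechanistic conclusion from these three numbers.
\end{ex}

\begin{ex}
  For schizophrenia, \citet{Risch} works with $K=0.85\%$,
  $\lambda_M=52.1$ and $\lambda_D=14.2$. Excess concordance holds, so
  interaction follows from Theorem~\ref{robust} even if the factors are
  dependent. Here $\ell\approx1.95$ and $\theta\approx1.01$, and
  Corollary~\ref{cor:order} gives $k^*=2$. Two-factor mechanisms are
  needed, and are enough, to explain these twin data. By contrast, a
  disease with prevalence $1\%$ and twin risks of $33\%$ and $7\%$ has
  $\ell\approx2.42$ and $\ell/\theta\approx2.38$, so that $k^*=3$. No
  network of two-factor mechanisms, however large, could produce it.
\end{ex}

\begin{ex}
  An interaction found from twins might be between the two alleles of
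  one locus, as in a recessive disease. To exclude this, let $X$ be the
  alleles of a single gamete, and put the other gamete into $U$. Assume
  that there are no parent-of-origin effects. A parent and child share
  the transmitted gamete, and so form an identical pair. Half-siblings
  form a related pair with $\rho=1/2$. Any two factors now lie at
  different loci. The corresponding ratios in \citet{Risch} are $10.0$
  and $3.5$, giving a contrast of $4>1/4$. If the same family context
  applies to both types of pair, there is mechanistic interaction
  between distinct loci.
\end{ex}

\section{Related work}
\label{related}

The interval null hypothesis, the noisy OR hypothesis and the use of a
freely chosen context are taken from \citet{BD}. \citet{VRich} and
\citet{Ramsahai} give empirical conditions for interactions among
several observed factors. Those conditions can say {\em which\/}
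factors interact. Ours cannot, but they apply before any factor has
been found.

\newpar The relations \eqref{james} are a form of the formula of
\citet{James}. \citet{Risch} derived recurrence ratios under additive,
multiplicative and heterogeneity models. He found that heterogeneity is
well approximated by additivity, and read a faster decline of
$\lambda-1$ as evidence of epistasis. The idea of using relatives in
this way is therefore not new. Theorem~\ref{main} turns his
approximation into an inequality with an optimal constant, valid for
every model of the interval null hypothesis that meets our conditions,
and Theorem~\ref{complete} supplies a converse. \citet{Zuk} show by
explicit pathway models that interactions can inflate estimates of
heritability. Corollary~\ref{cor:var} limits the non-additive variance,
on the risk scale, that can arise without synergy.

\newpar Functions with diminishing increments are known elsewhere as
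submodular. For non-negative submodular functions of uniform binary
variables, \citet{CKKL} prove $\Phi(\rho)\ge\rho\Phi(1)$. Their
argument underlies Theorem~\ref{robust}, and corresponds to a threshold
of $1$ in place of $1/4$ in \eqref{super}. It bounds
$\sum_{|S|\ge2}(|S|-1)V_S$, where \eqref{varbound} has quadratic
weights. \citet{FV} study our quantity $N(f)^2$ through second
differences. For uniform binary variables and the wider class of
fractionally subadditive functions they obtain
$N(f)^2\le\frac54\E(f^2)$. Inequality \eqref{key} holds for arbitrary
independent factors and has $(\E f)^2$ in place of $\E(f^2)$. The
difference is essential here, since the ratio of these two quantities
is the recurrence ratio $\lambda_1$.

\newpar The random ordering in Lemma~\ref{corr} is the device of
\citet{PPZ}, used by \citet{Amano} and \citet{ST} to bound the average
sensitivity of a Boolean formula of width $k$. The extremal model is
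the ``tribes'' function of \citet{BL}. Those bounds concern one
deterministic function, which in our setting would make identical twins
perfectly concordant. A stochastic outcome requires control of the
cross terms between different functions, which is what
Lemma~\ref{corr} provides. \citet{Talagrand} and \citet{CC} give other
quantitative forms of Harris's inequality, in terms of the separate
influences of each variable on the two functions.

\section{Discussion}
\label{discussion}

Under Conditions~\ref{c1}--\ref{c6}, three population quantities can
establish mechanistic interaction and bound its order from below. The
conclusion holds for every choice of context that satisfies the
conditions, however fine or coarse. It cannot be removed by positing
further hidden heterogeneity of that kind. The data give no upper bound
on the true order: $k^*$ is the order of the simplest explanation.

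\newpar The conditions are substantive. Anything that identical twins
share, but other relatives share with probability less than $\rho$, can
imitate interaction. New mutations and a special environment of
monozygotic twins are examples. Except in Theorem~\ref{robust},
dependence between the factors must be explained by the family context.
In applications the inequalities must also be combined with confidence
limits that allow for ascertainment.

\newpar Two questions remain open. Under the interval null hypothesis
we have located the largest twin contrast at a given $\lambda_M$ only
between $\tau(\lambda_M)$ and $1/4$. For $k\ge2$ we do not know whether
\eqref{exact} remains necessary when mechanisms overlap. If it does,
Corollary~\ref{cor:size} gives the least order as well as the least
pathway size.

\end{document}
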